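# CONSTANT-FACTOR SCHEDULING OF A MULTICLASS MAKE-TO-ORDER/-STOCK $M/G/1$ QUEUE WITH LINEAR STOCK COSTS, POLYNOMIALLY GROWING BACKORDER COSTS AND BOUNDED MEAN RESIDUAL PRODUCTION TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a constant factor, the optimal long-run average cost of a multiclass combined make-to-order/make-to-stock $M/G/1$ queue. Storage is unlimited, stock holding costs are linear, and backorder costs are convex with growth of degree at most $p$. Mean residual production times are at most $r$ times the smallest mean production time. Niño-Mora (2004) derived a lower bound and a heuristic policy for such queues from marginal productivity indices (MPIs), with no guarantee for either. Our contributions are: (i) an explicit new lower bound; (ii) a nonpreemptive hedging point policy whose cost is at most $C(p,r)$ times that bound, for every number of products, all demand rates with total load below one, and all cost coefficients; and (iii) examples with $p=r=1$ in which the MPI bound with ample storage, the pooled-product bound, and the MPI policy with its best hedging point each miss the optimal cost by an unbounded factor.

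**Keywords:** Stochastic scheduling, multiclass queue, make-to-stock, make-to-order, hedging point, marginal productivity index, performance bound, approximation guarantee.

## 1 Introduction

This paper addresses the dynamic scheduling of one machine shared by several products. Some are *made to order (MTO)*, and the others can be *made to stock (MTS)*. The objective is the *long-run average (LRA)* rate of stock holding and backorder costs. We seek a tractable lower bound and a tractable policy that are provably within a constant factor of each other.

Our starting point is Niño-Mora (2004), which treats the problem as a restless bandit in the sense of Whittle (1988); see also Niño-Mora (2006, 2026). Its main result, Theorem 3.12, solves a relaxed problem through the products' *marginal productivity indices (MPIs)*. This gives a lower bound on optimal cost and suggests a hedging point and index policy. Their quality is assessed numerically on two-product instances, where the policy does very well but the bound falls as much as 52.6% below the optimum. We show that both can be off by an arbitrarily large factor, and we construct replacements that cannot.

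Other work on multiclass MTS systems is of three kinds. Zheng and Zipkin (1990), Veatch and Wein (1996), Peña-Pérez and Zipkin (1997) and Sox et al. (1997) propose and evaluate scheduling rules. Ha (1997) and de Véricourt et al. (2000) partially characterize optimal policies for two products. A third line is asymptotic. Wein (1992) solves a Brownian approximation, and Gao and Huang (2023) prove heavy-traffic optimality under the LRA criterion in a model that also includes pricing and outsourcing. Glasserman (1996) and Bertsimas and Paschalidis (2001) treat high service levels. Janakiraman et al. (2018) prove optimality in each of these two regimes for a periodic-review model.

These limit theorems fix the set of products and send one parameter to a limit. We know of no earlier guarantee that holds uniformly in the number of products, the load and the cost coefficients.

Several of our ingredients have precedents. Keeping stock in products that are cheap to hold, and backlog in products that are cheap to backorder, is the principle behind the solution of Wein (1992). Workload constraints for subsets of classes go back to Coffman and Mitrani (1980). Drift bounds on tails follow Hajek (1982) and, for lower bounds, Bertsimas et al. (2001). What is new is to apply the first principle at every dyadic scale of spare capacity, and to prove that any policy must pay the *sum* of the costs of these scales, up to a constant.

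### 1.1 Contributions

We assume unlimited storage, linear holding costs, convex backorder costs with growth of degree at most $p$, and mean residual production times at most $r$ times the smallest mean production time (Assumption 2.1). We obtain: (i) an explicit lower bound $\underline f$ on the optimal cost $f^*$; (ii) a hedging point policy $\tilde\pi$ with

$$\underline f\le f^*\le f^{\tilde\pi}\le C(p,r)\,\underline f,$$

where $C(p,r)$ grows polynomially in $r$ for fixed $p$; and (iii) proofs that no such guarantee holds for the MPI bound with ample storage, the pooled-product bound, or the MPI policy.

The results concern the queueing model, not generic restless bandits. The constant is large, and we claim no numerical advantage on moderate instances. Our policy attaches priorities to production orders in the light of the other outstanding orders, so it is not an index policy in Whittle's sense.

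### 1.2 Structure of the paper

Section 2 states the model. Section 3 constructs and proves the lower bound. Section 4 presents the policy and the main result, Theorem 4.4. Section 5 compares them with the MPI bound and policy.

## 2 Motivating problem

Unit demands for product $k\in\mathbb K=\{1,\dots,K\}$ form a Poisson process of rate $\lambda_k>0$. Its production times are i.i.d. copies of a variable $S_k>0$ with mean $m_k=1/\mu_k$. All these primitives are independent. Write $\rho_k=\lambda_km_k$, and call $\rho(A)=\sum_{k\in A}\rho_k$ the *load* of $A\subseteq\mathbb K$. We assume $\rho\triangleq\rho(\mathbb K)<1$, and choose the time unit so that $\min_km_k=1$.

The state $X_k(t)\in\mathbb Z$ of product $k$ is its net backorder level. It accrues cost at rate

$$c_k(x)=h_kx^-+b_k(x^+).$$

For an MTS product $0<h_k<\infty$. For an MTO product we set $h_k=\infty$, with $\infty\cdot0=0$.

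**Assumption 2.1** *There are $p,r\ge1$ such that, for every $k$:*

(i) *$b_k$ is convex on $\mathbb Z_+$, $b_k(0)=0<b_k(1)$, and $b_k(x)/x^p$ is nonincreasing for $x\ge1$.*

(ii) *$\mathbb E[S_k-t\mid S_k>t]\le r$ for all $t\ge0$ with $\mathbb P(S_k>t)>0$.*

Part (i) admits the nonzero polynomials of degree at most $p$ with nonnegative coefficients and no constant term. Part (ii) holds with $r=\max_km_k$ for exponential, Erlang, uniform and deterministic times. The costs and production times of all 16 instances in Niño-Mora (2004) are of this type.

Part (ii) says that $\mathbb E(S_k-t)^+\le r\,\mathbb P(S_k>t)$. Hence $1\le m_k\le r$ and $\mathbb E(S_k-t)^+\le m_ke^{-t/r}$. Taking $t=1/2$ in the first inequality, and integrating the last against $\theta^2e^{\theta t}$, gives

$$\mathbb P(S_k>\tfrac12)\ge\frac1{2r},\qquad \mathbb E\big[e^{\theta S_k}-1-\theta S_k\big]\le2\theta^2rm_k\quad\text{for }0\le\theta\le\frac1{2r}.\tag{1}$$

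The system starts from a fixed state with the machine idle. A policy is *admissible* if it is nonanticipative, nonpreemptive and stable. Stability means that the time-average law of $\mathbf X(t)$ over $[0,T]$ converges to a probability law. Randomization is allowed. When all production times are exponential, our results also hold if preemptive policies are admitted. The *LRA scheduling problem* is

$$f^*=\inf_\pi f^\pi,\qquad f^\pi\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\int_0^T\sum_kc_k(X_k(t))\,dt.$$

## 3 Multi-level lower bound

### 3.1 Construction of the bound

The bound has one term for each product and one for each *level* of congestion. The term for product $k$ is

$$\varphi_k\triangleq\min_{s\in\mathbb Z_+}\big\{h_ks+b_k(1)(\lambda_k/2)^{s+1}\big\}.\tag{2}$$

Level $j\ge0$ has a *work scale* $w_j$ and a *spare capacity* $u_j$, and the last level is $J$:

$$w_j\triangleq2^jr,\qquad u_j\triangleq\frac1{400\,w_j},\qquad J\triangleq\min\{j\ge0:u_j\le2(1-\rho)\}.$$

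In the rest of this section, levels range over $1,\dots,J$; there are none if $J=0$. For these levels $1-\rho<u_j$ and $\rho>2u_j$.

*Price of backlog.* Let $a_k(0)=0$, and let $a_k(x)=\mu_kb_k(x)/x$ for $x\ge1$. This is the backorder cost per unit of work. It is nondecreasing, and

$$a_k(y)\le t^{p-1}a_k(x)\quad\text{if }x\ge1,\ t\ge1,\ y\le tx.\tag{3}$$

Put $n_k(\beta)=\sup\{x\in\mathbb Z_+:a_k(x)\le\beta\}$, which may be infinite, and define

$$\beta_j\triangleq\min\Big\{\beta>0:\sum_k\min\big(m_kn_k(\beta),\,\rho_kw_j/u_j\big)\ge2w_j\Big\}.\tag{4}$$

The sum is a right-continuous function of $\beta$ that rises from $0$ to $\rho w_j/u_j$ in finitely many steps. The minimum therefore exists.

*Price of stock.* For an integer $\ell\ge1$, let

$$v_{kj}(\ell)\triangleq h_k\Big(\frac{u_j}{\rho_k}+\mu_k\ell w_j\Big),\qquad H_j(\ell)\triangleq\min\big\{t\in(0,\infty]:\rho(\{k:v_{kj}(\ell)\le t\})\ge2u_j\big\},$$

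and set $H_j(0)=0$. Roughly, $H_j(\ell)$ is the cost of holding $\ell w_j$ units of work in stock, spread over products of total load $u_j$. The first summand of $v_{kj}$ reflects that a stocked product holds at least one whole unit.

The term for level $j$ balances the two prices:

$$G_j\triangleq\min_{\ell\in\mathbb Z_+}\big\{H_j(\ell)+8^{-\ell}\beta_jw_j\big\}.\tag{5}$$

Our lower bound is

$$\underline f\triangleq\max\Big\{\frac1{128r^2}\sum_k\varphi_k,\ \ \frac1{32}\sum_{j=1}^JG_j\Big\}.\tag{6}$$

Evaluating (6) requires only sorting and one-dimensional searches. There are at most $\log_2(1/(1-\rho))$ levels, and the search in (5) can stop once $8^{-\ell}\beta_j\le\min_k\mu_kh_k$.

### 3.2 Constraints on achievable distributions

Fix an admissible policy $\pi$ with $f^\pi<\infty$. Let $\mathbf X$ have its limiting time-average law, and write

$$f_H=\mathbb E\sum_kh_kX_k^-,\qquad f_B=\mathbb E\sum_kb_k(X_k^+).$$

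By Fatou's lemma, $f_H+f_B\le f^\pi$. Since $c_k(x)\ge\min(h_k,b_k(1))|x|$, there is a sequence of horizons $T\to\infty$ along which $\mathbb E|\mathbf X(T)|$ is bounded. Limits below are taken along that sequence.

**Lemma 3.1** $\varphi_k\le128r^2\,\mathbb Ec_k(X_k)$ *for every $k$.*

*Proof.* Consider a window $(t,t+\frac12]$. The production time of the next unit of $k$ to be started is independent of the past and of future demands. By (1), it exceeds $\frac12$ with probability at least $1/(2r)$. In that case at most one unit of $k$ is completed in the window, and none if $k$ is not in production at $t$. In the preemptive exponential case, the conditional probability of no completion is always at least $e^{-1/2}\ge1/(2r)$.

The window contains two demands for $k$ with probability at least $\lambda_k^2/16$, and one with probability at least $\lambda_k/4$. By Wald's identity, the limiting fraction of time spent producing $k$ is at most $\rho_k$. Averaging over $t$ gives, with $\kappa=\lambda_k^2/(32r)$,

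$$\mathbb P(X_k\ge y+1)\ge\kappa\,\mathbb P(X_k\ge y),\qquad \mathbb P(X_k\ge1)\ge\frac{\lambda_k}{8r}\big(\mathbb P(X_k\ge0)-\rho_k\big).\tag{7}$$

Let $s$ be the least nonnegative integer with $\mathbb P(X_k\ge-s)\ge\frac12$.

Suppose $s=0$. Use the second inequality of (7) if $\rho_k\le\frac14$. Otherwise $\lambda_k>1/(4r)$, and we use the first. Either way $\mathbb P(X_k\ge1)\ge\lambda_k/(256r^2)$, so $\varphi_k\le b_k(1)\lambda_k/2\le128r^2\,\mathbb Ec_k(X_k)$.

Suppose $s\ge1$. Then $\mathbb P(X_k\le-s)>\frac12$, so $h_ks\le2\,\mathbb Ec_k(X_k)$. With $n=2+\lceil\log_2(8r)\rceil$, inequality (7) gives

$$\mathbb P(X_k\ge1)\ge\tfrac12\kappa^{s+1}\ge(\lambda_k/2)^{2ns+1}.$$

Using $2ns$ in (2) yields $\varphi_k\le(4n+1)\,\mathbb Ec_k(X_k)$, and $4n+1\le128r^2$. $\square$

The next constraint applies to the net workload of a set of products that may depend on the state.

**Lemma 3.2** *Let $0<\varepsilon\le\frac12$, and let $\mathcal A$ be a nonempty family of subsets of $\mathbb K$, each of load at least $1-\varepsilon$. Put $F(\mathbf x)=\max_{A\in\mathcal A}\sum_{k\in A}m_kx_k$. Then, for $y\in\mathbb R$ and $z\ge0$,*

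$$\mathbb P(F(\mathbf X)\ge y+z)\ge\tfrac12e^{-8\varepsilon(z+2r+1)}\,\mathbb P(F(\mathbf X)\ge y).$$

*Proof.* Let $B(t)$ be the cumulative busy time, and let $N(t)$ be the sum of the mean production times of the units completed by $t$. While a unit of $k$ is in production, let $\xi(t)$ be its conditional mean residual time minus $m_k$. Set $\xi(t)=0$ when the machine is idle. Then $|\xi|\le r$.

The process $M=N-\xi-B$ is a martingale of finite variation, because each started unit contributes to it the conditional expectation of $m_k-S_k$. In the preemptive exponential case $\xi=0$, and $M$ is again a martingale. Consider

$$Y\triangleq F(\mathbf X)+\xi=\big(F(\mathbf X)+N\big)-B-M.$$

The step process $F(\mathbf X)+N$ is nondecreasing. It jumps by at least $m_k$ at a demand for a product $k$ in a currently maximizing set. Almost surely $M$ does not jump at demand epochs.

Put $y'=y-r$, $z'=z+2r$, $\theta=8\varepsilon$, and

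$$\psi(x)=\int_{-\infty}^xe^{\theta\min(t-y',\,z'+1)}\,dt.$$

This function is convex and increasing, with bounded continuous derivative. Apply the change-of-variables formula to $\psi(Y)$. At the demands just described, convexity bounds its jump below by $m_k[\psi(Y_-+1)-\psi(Y_-)]$. At all other jumps use the lower bound $\psi'(Y_-)\Delta Y$. Since $dB\le dt$ and $\int\psi'(Y_-)\,dM$ has mean zero,

$$\mathbb E\psi(Y(T))-\psi(Y(0))\ge\mathbb E\int_0^Td(Y(t))\,dt,\qquad d(x)\triangleq(1-\varepsilon)[\psi(x+1)-\psi(x)]-\psi'(x).$$

For $x<y'+z'$ we have $d(x)\ge[(1-\varepsilon)(1+\theta/2)-1]\psi'(x)\ge\varepsilon\psi'(x)$. This is nonnegative, and at least $\varepsilon$ if $x\ge y'$. For $x\ge y'+z'$ we have $d(x)\ge-\varepsilon e^{\theta(z'+1)}$.

The left-hand side is bounded along our sequence of horizons. Writing $\mathbb P_T$ for time-average probabilities over $[0,T]$, we obtain

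$$\mathbb P_T(Y\ge y')\le\big(1+e^{\theta(z'+1)}\big)\,\mathbb P_T(Y\ge y'+z')+o(1).$$

Finally, $F(\mathbf X)\ge y$ implies $Y\ge y'$, and $Y\ge y'+z'$ implies $F(\mathbf X)\ge y+z$. Let $T\to\infty$. $\square$

### 3.3 Backorder cost

Define the backlogged work at price at least $\beta$, and the event of a *level-$j$ backlog*, by

$$W(\beta)\triangleq\sum_km_kX_k^+\,1\{a_k(X_k^+)\ge\beta\},\qquad \mathcal B_j\triangleq\{W(\beta_j)\ge w_j\}.$$

Write $q_j=\mathbb P(\mathcal B_j)$. We will repeatedly use the fact that a sum of distinct $w_j$'s, or of distinct $u_j$'s, is at most twice its largest term.

**Lemma 3.3**

(a) $\sum_jq_j\beta_jw_j\le2f_B$.

(b) *There is a deterministic set $A_j$ with $\rho(A_j)<2u_j$ such that $\sum_{k\notin A_j}m_kX_k^+<3w_j$ outside $\mathcal B_j$.*

*Proof.* (a) On $\mathcal B_j$ we have $w_j\le W(\beta)$ for all $\beta\le\beta_j$. Hence

$$\sum_j\beta_jw_j1_{\mathcal B_j}=\int_0^\infty\sum_{j:\beta_j\ge\beta}w_j1_{\mathcal B_j}\,d\beta\le2\int_0^\infty W(\beta)\,d\beta=2\sum_kb_k(X_k^+).$$

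(b) Let $n_k'=\sup\{x\in\mathbb Z_+:a_k(x)<\beta_j\}$. Minimality in (4) gives $\sum_k\min(m_kn_k',\rho_kw_j/u_j)<2w_j$. Take $A_j=\{k:m_kn_k'\ge\rho_kw_j/u_j\}$. Then $\rho(A_j)<2u_j$ and $\sum_{k\notin A_j}m_kn_k'<2w_j$. Every product with $X_k>n_k'$ is counted in $W(\beta_j)$, which is below $w_j$ outside $\mathcal B_j$. $\square$

### 3.4 Stock required by several levels

Let $\mathcal D_j=\{D\subseteq\mathbb K:D\supseteq A_j,\ \rho(D)\le5u_j\}$, and define

$$R_j\triangleq\min_{D\in\mathcal D_j}\sum_{k\notin D}m_kX_k^-,\qquad F_j\triangleq\max_{D\in\mathcal D_j}\sum_{k\notin D}m_kX_k.$$

Thus $R_j$ is the stock that remains after deleting products of small total load. If $i<j$ and $D\in\mathcal D_j$, then $D\cup A_i\in\mathcal D_i$. Together with Lemma 3.3(b), this gives

$$R_i\le R_j\ \ (i\le j),\qquad F_j\ge-R_j,\qquad R_j\le3w_j-F_j\ \text{ outside }\mathcal B_j.\tag{8}$$

Apply Lemma 3.2 to $F_j$ with $\varepsilon=6u_j$ and $z=4w_j$. Since $8\varepsilon(z+2r+1)\le264u_jw_j<\ln2$,

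$$\mathbb P(F_j\ge y+4w_j)\ge\tfrac14\,\mathbb P(F_j\ge y),\qquad y\in\mathbb R.\tag{9}$$

In particular $\mathbb P(F_j>3w_j)>0$, so $q_j>0$ by (8). Let $\ell_j$ be the largest integer $n\ge0$ with $q_j\le8^{-n}/2$, or $0$ if there is none. It measures how well $\pi$ avoids level-$j$ backlogs, and

$$8^{-\ell_j}\le16\,q_j.\tag{10}$$

The next lemma is the central step. It shows that the stock requirements of different levels add up.

**Lemma 3.4** *For each level $i$, $\ \mathbb P\big(R_i\ge\frac12\sum_{j\le i}\ell_jw_j\big)\ge\frac12$.*

*Proof.* By (8) and (9), for every $j$ and $y$,

$$\mathbb P(R_j\le y-w_j)\ge\mathbb P(F_j\ge-y+4w_j)-q_j\ge\tfrac14\,\mathbb P(R_j\le y)-q_j.\tag{11}$$

Suppose $\mathbb P(R_i\le y_0)\ge\frac12$, and let $\bar n=\max_{j\le i}\ell_j$. Put $j(0)=i$. For $1\le n\le\bar n$, let $j(n)$ be the largest $j\le i$ with $\ell_j\ge n$, and put $y_n=y_{n-1}-w_{j(n)}$. We claim that

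$$\mathbb P(R_{j(n)}\le y_n)\ge8^{-n}/2,\qquad 0\le n\le\bar n.$$

This holds for $n=0$. For $n\ge1$ we have $j(n)\le j(n-1)$, so $R_{j(n)}\le R_{j(n-1)}$. Also $q_{j(n)}\le8^{-n}/2$. By (11) and induction, the probability is at least $\frac14\cdot8^{-(n-1)}/2-8^{-n}/2=8^{-n}/2$, as claimed.

Since $R_{j(\bar n)}\ge0$, the claim forces $y_{\bar n}\ge0$. Therefore

$$y_0\ge\sum_{n=1}^{\bar n}w_{j(n)}\ge\frac12\sum_{n=1}^{\bar n}\ \sum_{j\le i:\,\ell_j\ge n}w_j=\frac12\sum_{j\le i}\ell_jw_j.$$

Thus $\mathbb P(R_i\le y)<\frac12$ for every $y$ below the right-hand side, and the result follows. $\square$

### 3.5 Holding cost and validity of the bound

**Lemma 3.5** $\sum_jH_j(\ell_j)\le32f_H$.

*Proof.* Consider only levels with $\ell_j\ge1$, and write $t_j=H_j(\ell_j)$. Each $t_j$ is finite. Otherwise the MTS products would have load below $2u_j$, and deleting them along with $A_j$ would give $R_j=0$, contrary to Lemma 3.4.

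The set $A_j'=\{k:v_{kj}(\ell_j)<t_j\}$ has load below $2u_j$. Every product outside it satisfies

$$\frac{h_k}{\rho_k}\ge\eta_j\triangleq\frac{t_j}{2u_j}\qquad\text{or}\qquad\mu_kh_k\ge g_j\triangleq\frac{t_j}{2\ell_jw_j}.\tag{12}$$

Let $U(\eta)$ be the load of $\{k:X_k<0,\ h_k/\rho_k\ge\eta\}$, and let $\mathcal S_j=\{U(\eta_j)\ge u_j\}$. As in Lemma 3.3(a),

$$\sum_j\eta_ju_j1_{\mathcal S_j}\le2\int_0^\infty U(\eta)\,d\eta=2\sum_{k:X_k<0}h_k.$$

Taking expectations gives $\sum_jt_j\mathbb P(\mathcal S_j)\le4f_H$. The levels with $\mathbb P(\mathcal S_j)\ge\frac14$ therefore contribute at most $16f_H$ to $\sum_jt_j$.

Let $\mathcal J$ be the set of remaining levels, and put $I(g)=\sum_km_kX_k^-1\{\mu_kh_k\ge g\}$. Take $i\in\mathcal J$. Outside $\mathcal S_i$, the set

$$D=A_i\cup A_i'\cup\{k:X_k<0,\ h_k/\rho_k\ge\eta_i\}$$

belongs to $\mathcal D_i$. By (12), all stocked products outside $D$ have $\mu_kh_k\ge g_i$, so $I(g_i)\ge R_i$ outside $\mathcal S_i$. Lemma 3.4 and $\mathbb P(\mathcal S_i)<\frac14$ now give

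$$\mathbb EI(g_i)\ge\frac18\sum_{j\le i}\ell_jw_j.$$

For $g>0$, apply this to the largest $i\in\mathcal J$ with $g_i\ge g$, if there is one. Since $I$ is nonincreasing,

$$f_H=\int_0^\infty\mathbb EI(g)\,dg\ge\frac18\int_0^\infty\sum_{j\in\mathcal J:\,g_j\ge g}\ell_jw_j\,dg=\frac1{16}\sum_{j\in\mathcal J}t_j.\qquad\square$$

**Theorem 3.6** *Under Assumption 2.1, $\underline f\le f^*$.*

*Proof.* Let $\pi$ be admissible with finite cost. Lemma 3.1 gives $\sum_k\varphi_k\le128r^2f^\pi$. Using $\ell=\ell_j$ in (5), and then (10) and Lemmas 3.3(a) and 3.5, we get

$$\sum_jG_j\le\sum_jH_j(\ell_j)+16\sum_jq_j\beta_jw_j\le32(f_H+f_B)\le32f^\pi.\qquad\square$$

## 4 Hedging point and priority policy

### 4.1 Description of the policy

We use the following constants, which depend only on $r$ and the level:

$$\theta_j=\frac{u_j}{8r},\qquad\Lambda=16000\,r,\qquad\gamma=\frac{\theta_0u_0}{16},\qquad\Lambda_0=\Big\lceil\frac{\ln(4/\gamma^2)}{\theta_0}\Big\rceil.$$

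Note that $\theta_j\Lambda w_j=5$. Let $s_k^*$ and $\ell_j^*$ attain the minima in (2) and (5).

Product $k$ reserves $s_{kj}$ units of stock for level $j=0,\dots,J$. At level $0$, set $s_{k0}=\Lambda_0s_k^*$. At a level $j\ge1$ with $\ell_j^*\ge1$, form a set $\mathbb S_j$ by taking products in nondecreasing order of $v_{kj}(\ell_j^*)$ until their load first reaches $2u_j$. Then set

$$s_{kj}=\big\lceil\Lambda\,\ell_j^*w_j\,\mu_k\min(\rho_k/u_j,1)\big\rceil,\qquad k\in\mathbb S_j.\tag{13}$$

All other $s_{kj}$ are zero. In particular, MTO products reserve no stock.

The *hedging point* is $i_k^*=-\sum_{j=0}^Js_{kj}$. Any initial state can be steered to it in finite expected time and at finite expected cost, by producing whenever some $X_k$ exceeds $i_k^*$. We may therefore start there.

Each demand releases one production order, which is *outstanding* until it is completed. On release, the order is assigned a level. At levels $j\ge1$ it is also marked *covered* or *uncovered*. We use three counts:

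- $N_k$ is the number of outstanding level-$0$ orders for $k$.
- $Z_{kj}$ is the number of outstanding uncovered level-$j$ orders for $k$.
- $V_j$ is the sum of the mean production times of all outstanding level-$j$ orders.

Product $k$ is *free* at level $j\ge1$ if it has fewer than $s_{kj}$ outstanding covered orders there. Level $j$ is *saturated* if its free products have load below $u_j$. Figure 1 defines the policy $\tilde\pi$.

> **Acceptance.** Level $j\ge1$ accepts product $k$ as covered if $k$ is free there. Otherwise, it accepts $k$ as uncovered if the level is saturated and
> $$Z_{kj}<n_k(\beta_j)\,(1+V_j/w_j).\tag{14}$$
> **Assignment.** A new order goes to the largest level that accepts its product, or to level $0$ if none does.
>
> **Production.** Whenever the machine is available and orders are waiting, it starts the most recent waiting order in the smallest level that has one.

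Figure 1: Policy $\tilde\pi$.

The machine idles exactly at the hedging point. Orders form a work-conserving $M/G/1$ queue of load $\rho<1$, so the whole process is regenerative and $\tilde\pi$ is admissible. Expectations without a time argument now refer to its time-average law. We write $x\lesssim y$ if $x\le c\,r^dy$, with $c$ and $d$ depending only on $p$.

### 4.2 Sample-path and workload estimates

Let $\mathcal U_j$ be the event that some uncovered level-$j$ order is outstanding, and let $Q_j=2+V_j/w_j$.

**Lemma 4.1** *At all times:*

(a) *For $0\le j\le J$, the products whose next order would go to a level in $\{0,\dots,j\}$ have load at most $1-u_j/2$.*

(b) *For $j\ge1$, $V_j\ge\Lambda\ell_j^*w_j-r$ on $\mathcal U_j$.*

(c) *For $j\ge1$, $a_k(Z_{kj})\le(2Q_j)^{p-1}\beta_j1_{\mathcal U_j}$.*

*Proof.* (a) We first show that every level $j\ge1$ accepts products of load at least $u_j$. This is clear if it is not saturated. If it is, let $O$ be the set of products satisfying (14), all of which are accepted. Suppose $\rho(O)<u_j$. Then (4) gives $\sum_{k\notin O}m_kn_k(\beta_j)\ge w_j$, and so

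$$V_j\ge\sum_{k\notin O}m_kZ_{kj}\ge w_j(1+V_j/w_j)>V_j,$$

a contradiction. For $j<J$, the products accepted by level $j+1$ go to levels above $j$, and they have load at least $u_{j+1}=u_j/2$. For $j=J$, use $\rho\le1-u_J/2$.

(b) Consider an outstanding uncovered level-$j$ order. No level-$j$ order that was waiting at its release has since been started. Hence $V_j$ is at least its value just before that release, minus $r$; the subtraction allows for the order then in production.

At that release the level was saturated. If $\ell_j^*\ge1$, the products of $\mathbb S_j$ that were not free had load above $u_j$, so their values $\min(\rho_k/u_j,1)$ summed to at least $1$. By (13), their covered orders contributed at least $\Lambda\ell_j^*w_j$ to $V_j$. If $\ell_j^*=0$, there is nothing to prove.

(c) Suppose $Z_{kj}\ge1$, so that $\mathcal U_j$ holds and $n_k(\beta_j)\ge1$. If $n_k(\beta_j)=\infty$, then $a_k(Z_{kj})\le\beta_j$. Otherwise, apply (14) at the release of the most recent of these $Z_{kj}$ orders. The observation in (b), with $r\le w_j$, gives

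$$Z_{kj}\le n_k(\beta_j)Q_j+1\le2Q_jn_k(\beta_j).$$

Now use (3). $\square$

**Lemma 4.2**

(a) $\mathbb Ee^{\theta_jV_j}\le4$ *for* $0\le j\le J$.

(b) $\mathbb P(N_k\ge x)\le(24/u_0)\,\zeta_k^{\,x}$ *for $x\in\mathbb Z_+$, where $\zeta_k=\min(\lambda_k/\gamma,e^{-\theta_0})$.*

*Proof.* Attach to each order, at its release, its actual production time, hidden from the policy. Let $W_j(t)$ be the remaining time of the order in production, whatever its level, plus the production times of all waiting orders of levels $0,\dots,j$.

This process falls at unit rate while positive. It jumps when an order joins those levels. It also jumps when an order of a larger level is started, which happens only from $W_j=0$. All finite-horizon expectations below are finite by (1).

(a) Write $\theta=\theta_j$, $u=u_j$ and $\psi(x)=e^{\theta x}-1-\theta x$. Then $\psi'(0)=0$, and

$$\mathbb E\psi(x+S_k)-\psi(x)=\theta m_k(e^{\theta x}-1)+e^{\theta x}\,\mathbb E\psi(S_k).$$

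By (1), $\mathbb E\psi(S_k)\le\theta um_k/4$. Apart from starts of larger-level orders, Lemma 4.1(a) thus bounds the drift of $\psi(W_j)$ by

$$-\tfrac12\theta u\,(e^{\theta W_j}-1)+\tfrac14\theta u\,e^{\theta W_j}.$$

Those starts add at most the sum of $\psi(S)$ over all released orders, whose mean rate is at most $\theta u/4$. Since $\psi(W_j)$ is nonnegative and starts at $0$, the average $A$ of $\mathbb Ee^{\theta W_j(t)}$ over $[0,T]$ satisfies $2(A-1)\le A+1$. Hence $A\le3$.

Given the observed history, the conditional mean of $W_j$ is at least $V_j-r$. Jensen's inequality gives $\mathbb Ee^{\theta V_j}\le3e^{\theta r}\le4$.

(b) Since $N_k\le V_0$, part (a) gives the bound with $e^{-\theta_0}$ in place of $\zeta_k$. For the other bound we may assume $z\triangleq\gamma/\lambda_k\ge1$. Put $\theta=\theta_0$, $u=u_0$ and $\Psi=z^{N_k}e^{\theta W_0}$. Completions do not increase $\Psi$, and $\Psi=1$ when $W_0=0$.

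By (1), $\mathbb Ee^{\theta S_l}-1\le\theta m_l(1+u/4)\le1$ for every product $l$. Apart from starts of larger-level orders, the drift of $\Psi$ is therefore at most

$$\Psi\big[-\theta+\theta(1-u/2)(1+u/4)+2\lambda_kz\big]+\theta1\{W_0=0\}\le-\tfrac18\theta u\,\Psi+\theta.$$

Those starts add a mean rate of at most $2\theta$. Averaging over time gives $\mathbb Ez^{N_k}\le24/u$, and Markov's inequality completes the proof. $\square$

### 4.3 Performance guarantee

A product may have uncovered orders at several levels at once. The next inequality controls their joint cost. Write $Z_k=\sum_{j=1}^JZ_{kj}$.

**Lemma 4.3** $\displaystyle b_k(Z_k)\lesssim\sum_{1\le i\le j\le J}2^{(j-i)/2}\,m_kZ_{ki}\,a_k(Z_{kj}).$

*Proof.* Assume $Z_k>0$, and put $\alpha=2^{1/(4p)}$ and $\Gamma=(\alpha+1)/(\alpha-1)$. Choose $j$ to maximize $\alpha^jZ_{kj}$. Then choose $i\le j$ to maximize $\alpha^{j-i}Z_{ki}$, and let $d=j-i$.

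These choices give $Z_{kl}\le\alpha^{d-|l-j|}Z_{ki}$ for every $l$, and also $Z_{ki}\le\alpha^dZ_{kj}$. Summing over $l$,

$$Z_k\le\Gamma\alpha^dZ_{ki}\le\Gamma\alpha^{2d}Z_{kj}.$$

By (3), $b_k(Z_k)=m_kZ_ka_k(Z_k)\le\Gamma^p\alpha^{2pd}m_kZ_{ki}a_k(Z_{kj})$, and $\alpha^{2pd}=2^{d/2}$. $\square$

We can now prove the main result.

**Theorem 4.4** *Consider the model of Section 2 under Assumption 2.1. There is a constant $C(p,r)$, polynomially bounded in $r$ for each $p$, such that*

$$\underline f\le f^*\le f^{\tilde\pi}\le C(p,r)\,\underline f.$$

*The constant does not depend on the number of products, their demand rates, the load $\rho<1$, the cost coefficients, or which products are MTO.*

*Proof.* In view of Theorem 3.6, it suffices to show that $f^{\tilde\pi}\lesssim\sum_k\varphi_k+\sum_jG_j$. The difference $X_k-i_k^*$ is the number of outstanding orders for $k$, and covered level-$j$ orders never exceed $s_{kj}$. Hence

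$$X_k^-\le\sum_{j=0}^Js_{kj},\qquad X_k^+\le(N_k-s_{k0})^++Z_k.$$

Since $b_k(x+y)\le2^p(b_k(x)+b_k(y))$, we may bound three costs separately.

*Holding cost.* At level $0$ we have $h_ks_{k0}\le\Lambda_0\varphi_k$. For a level $j$ with $\ell_j^*\ge1$, write $\sigma_k=\min(\rho_k/u_j,1)$ for $k\in\mathbb S_j$. Then $h_k\le\sigma_kv_{kj}(\ell_j^*)$. This follows from the first summand of $v_{kj}$ if $\rho_k\le u_j$, and otherwise from the second, because $\mu_kw_j\ge1$. Thus (13) gives

$$h_ks_{kj}\le(1+\Lambda)\sigma_kv_{kj}(\ell_j^*)\le(1+\Lambda)\sigma_kH_j(\ell_j^*).$$

The stopping rule for $\mathbb S_j$ ensures $\sum_{k\in\mathbb S_j}\sigma_k\le3$. Therefore $\sum_kh_ks_{kj}\lesssim G_j$.

*Level-$0$ backorders.* We have $\zeta_k^{\Lambda_0}\le\lambda_k/2$. Indeed, if $\lambda_k\le\gamma^2/2$, then already $\zeta_k^2\le\lambda_k/2$. Otherwise $\zeta_k^{\Lambda_0}\le e^{-\theta_0\Lambda_0}\le\gamma^2/4<\lambda_k/2$. Using $b_k(x)\le b_k(1)x^p$ and Lemma 4.2(b),

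$$\mathbb Eb_k\big((N_k-s_{k0})^+\big)\le\frac{24}{u_0}\,b_k(1)\,\zeta_k^{s_{k0}+1}\sum_{x\ge1}x^pe^{-\theta_0(x-1)}\lesssim b_k(1)(\lambda_k/2)^{s_k^*+1}\le\varphi_k.$$

*Uncovered orders.* For $i\le j$ we have $\sum_km_kZ_{ki}\le V_i\le2^{-(j-i)}w_jQ_i$. Lemmas 4.3 and 4.1(c) then give

$$\sum_kb_k(Z_k)\lesssim\sum_{1\le i\le j\le J}2^{-(j-i)/2}\,\beta_jw_j\,Q_iQ_j^{p-1}1_{\mathcal U_j}.$$

Since $\theta_jw_j=1/(3200r)$, Lemma 4.2(a) gives $\mathbb EQ_j^{2p}\lesssim1$. Together with Lemma 4.1(b), it also gives

$$\mathbb P(\mathcal U_j)\le4e^{\theta_jr}e^{-5\ell_j^*}\le5\cdot64^{-\ell_j^*}.$$

By Hölder's inequality, $\mathbb E[Q_iQ_j^{p-1}1_{\mathcal U_j}]\lesssim\mathbb P(\mathcal U_j)^{1/2}\lesssim8^{-\ell_j^*}$. Summing the geometric series in $i$,

$$\mathbb E\sum_kb_k(Z_k)\lesssim\sum_j8^{-\ell_j^*}\beta_jw_j\le\sum_jG_j.\qquad\square$$

**Remark 4.5** Finite storage capacities only remove policies, so Theorem 3.6 holds for all capacities. Theorem 4.4 holds whenever they accommodate the hedging point. We make no claim for tighter capacities.

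## 5 Comparison with the MPI bound and policy

In this section production times are exponential with mean one and all costs are linear, so $p=r=1$. The letter $c$ denotes positive absolute constants.

### 5.1 The lower bounds

Let $f^{\rm ded}$ be the sum of the products' optimal costs when each has its own machine. The relaxed value in Theorem 3.12 of Niño-Mora (2004) equals $f^{\rm ded}$ whenever the relaxed work constraint is slack. This happens for large MTS storage capacities, because the constraint's right-hand side grows with them. For example, the value 7.646 reported there for case 1 is $f^{\rm ded}$.

The other standard bound, $f^{\rm pool}$, merges all products into one with the smallest holding and backorder cost rates; cf. Wein (1992) and Janakiraman et al. (2018). Even together, these two bounds can miss the order of $f^*$.

**Proposition 5.1** *Take $K$ identical MTS products with $h_k=1$, $b_k(x)=\sqrt K\,x$ and $1-\rho=K^{-1/2}$. For large $K$,*

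$$f^{\rm ded}+f^{\rm pool}=O(\sqrt K\log K),\qquad f^*\ge\underline f\ge cK^{3/4}.$$

*Proof.* Holding no stock gives $f^{\rm ded}\le K^{3/2}\rho_1/(1-\rho_1)\le2\sqrt K$. In the pooled system, base stock $s=\lceil\sqrt K\ln K\rceil$ costs at most $s+\sqrt K\rho^{s+1}/(1-\rho)\le s+1$.

For large $K$ there is a level $j$ with $u_j$ within a factor two of $K^{-1/4}$. There $\beta_j=\sqrt K$, and $H_j(\ell)\ge Ku_j$ for $\ell\ge1$. Hence $G_j\ge\min(\sqrt K\,w_j,Ku_j)\ge cK^{3/4}$. $\square$

### 5.2 The MPI policy

The MPI of product $k$ (Niño-Mora, 2004, eq. (18)) is

$$\nu_k^*(x)=\mu_k\,\mathbb E\big[c_k(L_k+x)-c_k(L_k+x-1)\big],$$

where $L_k$ is the equilibrium number in system when product $k$ is served alone. Given a hedging point $\mathbf i$, the MPI policy works on a product of largest index among those with $X_k>i_k$, and idles if there is none.

**Proposition 5.2** *Let products 1 and 2 be MTS with $\lambda_k=0.45$, $h_k=1$ and $b_k(x)=Bx$. Let product 3 be MTO with $\lambda_3=0.1-1/B$ and $b_3(x)=x/B$. For large $B$, $f^*=O(\log B)$. The MPI policy, with or without preemption, costs at least $cB^{0.7}$ for every hedging point.*

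*Proof.* Here $\sum_k\varphi_k=O(\log B)$. Since $\rho_3\ge2u_j$, we have $\beta_j\le1/B$. Also $u_J>1-\rho=1/B$, so $\sum_jG_j\le2w_J/B\le1$. Theorem 4.4 gives the first claim.

Now fix a hedging point $\mathbf i$ and consider the MPI policy in equilibrium, where $\mathbf X\ge\mathbf i$. Write

$$Y=X_1+X_2,\qquad I=-(i_1+i_2),\qquad X_3'=X_3-i_3.$$

The total shortfall $N=Y+I+X_3'$ is an $M/M/1$ queue length, so $\mathbb P(N\ge n)=(1-1/B)^n$. If $I+1>B/10$, the holding cost is at least $\mathbb E(I-N)^+\ge cB$. Assume therefore that $I+1\le B/10$. Then

$$\mathbb P(X_3'=0)\le\mathbb P(Y\ge1)+\mathbb P(N\le I)\le\mathbb P(Y\ge1)+0.1.\tag{15}$$

For $k=1,2$ and $x\le1$ we have $\nu_k^*(x)=(B+1)\,0.45^{1-x}-1$. This is negative for $x\le-a$, where $a=\lceil\ln(B+1)/\ln(1/0.45)\rceil$. Product 3 has positive index. So product $k\le2$ is selected in a state with $X_k\le-a$ only when $X_3'=0$.

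Without preemption, each such selection is followed by a period of mean length at least $1/1.1$ during which that unit is in production and $X_3'=0$. With or without preemption, completions of products 1 and 2 from states $X_k\le-a$ thus occur at total rate at most $1.1\,\mathbb P(X_3'=0)$. Balancing these against demands gives

$$0.45\,\big[\mathbb P(X_1<-a)+\mathbb P(X_2<-a)\big]\le1.1\,\mathbb P(X_3'=0).$$

By (15), $\mathbb P(Y<-2a)\le2.5\,\mathbb P(Y\ge-2a)+0.25$. Hence $\mathbb P(Y\ge-2a)\ge\frac15$.

Finally, $Y$ rises at rate $0.9$ and falls at rate at most $1$. Therefore $\mathbb P(Y\ge y+1)\ge0.9\,\mathbb P(Y\ge y)$ for every integer $y$. The backorder cost is at least

$$B\,\mathbb P(Y\ge1)\ge\tfrac15B\,0.9^{2a+1}\ge cB^{0.7},$$

because $2\ln(1/0.9)/\ln(1/0.45)<0.3$. $\square$

The MPI policy fails here because each index measures stockout risk as if the product had the machine to itself. Products 1 and 2 together congest the machine far more than either does alone, so they yield it to product 3 at too low a stock level.
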